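# Statistically Undetectable Backdoors Without a Frozen Layer

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dishonest trainer can plant a backdoor in a deep network that is statistically undetectable and provably gives an exponential advantage in finding colliding inputs. The known construction requires the first layer to be a Gaussian matrix that is never trained. This paper removes that requirement for smooth networks trained by gradient descent (GD). The trainer changes only the initialization, by a vanishing amount in total variation, and then trains every layer as prescribed. The trained $m\times d$ first layer maps a secret sign vector to a vector of norm $2^{-(1-o(1))d/m}$. Under a standard lattice assumption, an outsider who sees the entire run cannot get below $2^{-o(d/m)}$. The construction uses the directions that smooth training leaves nearly untouched in place of a frozen layer. For whitened data, we also show that the longest training time for which such planting is always possible has order $\log d$.

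## 1 Introduction

A client who outsources training can inspect the weights and replay every optimization step. Goldwasser et al. (2022) showed that this is insufficient for random-feature models, because a backdoor can be hidden in the random coins. They raised the same question for other popular training algorithms.

Bogdanov, Rosen and Vafa (2026) obtained two stronger guarantees for deep networks. Their backdoor is *statistically* undetectable, and it has provable *strength*: its owner finds inputs with nearly equal outputs exponentially better than anyone else can. Their first layer, however, must be a frozen Gaussian matrix, and they leave other compressing matrices open. In ordinary training, this layer is neither frozen nor Gaussian. **Can a statistically undetectable backdoor of exponential strength be planted when the first layer is trained?**

We answer this affirmatively using an idea of Xu et al. (2026). They showed that, with smooth activations, GD mostly updates a small subspace and leaves its complement close to initialization. This is not yet enough for a backdoor, since the key must be accurate to exponential precision and the leakage into the complement is far larger. We show that the leakage along a random key is also *insensitive* to the initial weights along that key. It can therefore be cancelled in advance, and the cancellation is undetectable.

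> **Contributions**
>
> - **Backdoors with all layers trained (Section 3).** For every $m\le d^{1-\Omega(1)}$, we obtain statistical undetectability with the same exponent $d/m$ as for a frozen layer. The training time may be logarithmic for arbitrary bounded data, and polynomial for data in a low-dimensional subspace.
> - **Exponential strength for MLPs (Corollary 3.5).** For multi-layer perceptrons (MLPs) of any fixed depth with smooth leaky activations, we prove the required conditioning of the later trained layers. Earlier work assumes it.
> - **A sharp time scale for whitened data (Section 4).** In the low-rank training regime, planting is possible up to time $a\ln d$. On some instances it is computationally impossible after time $a'\ln d$. Here $a,a'$ are constants.

**Related work.** Other white-box backdoors rely on obfuscation or have computational or empirical guarantees (Kalavasis et al., 2024; Choudhary et al., 2026; Eggen et al., 2026). Section 5 gives a comparison and credits the tools we borrow.

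## 2 Problem Setup

**Notation.** We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $\top$ for transposition, and TV for total variation distance. Asymptotics are as $d\to\infty$. The sample size $N$, step count $T$, input range $B$ and number of parameters are all at most $d^{O(1)}$.

*Efficient* means computable by randomized circuits of polynomial size, and *negligible* means $d^{-\omega(1)}$. Real quantities, including gradients, are computed to any requested polynomial number of bits. Distributional statements refer to the exact values.

**Data.** The training inputs are $x_1,\dots,x_N\in\mathbb R^d$. The trained model is queried on a fixed multiple of the grid $\{-B,\dots,B\}^d$.

**Network architecture.** We consider $f_\theta(x)=\psi(Wx;\vartheta)$ with $\theta=(W,\vartheta)$. Here $W\in\mathbb R^{m\times d}$ is the first layer, and $\vartheta$ collects all other trainable parameters. Sample $i$ has loss $\ell_i(Wx_i,\vartheta)$.

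**Training.** Let $\mathcal L_t$ be the average loss on a prescribed minibatch. Training runs
$$\theta(t+1)=\theta(t)-\eta\nabla\mathcal L_t(\theta(t)),\qquad 0\le t<T.$$
The *honest* initialization is $W(0)=\epsilon Z/\sqrt d$, where $Z$ has iid $\mathcal N(0,1)$ entries. Independently, $\vartheta(0)$ has independent Gaussian coordinates, with arbitrary means and standard deviations at least $d^{-O(1)}$.

### 2.1 Case Study: Cancelling a Low-Rank Update

The frozen-layer construction draws $z\in\{\pm1\}^d$ and conditions on $W(0)z\approx0$. Suppose training then adds a fixed matrix $\Delta$. Since $\mathbb E\|\Delta z\|^2=\|\Delta\|_F^2$, even a rank-one update of unit norm can destroy the key.

Adding $-\Delta zz^\top/d$ to $W(0)$ repairs it. When $\epsilon=1$ and $\Delta$ has bounded rank and norm, this whole correction is about as large as one entry of $W(0)$. The difficulty is that the true update depends on $W(0)$. The correction changes the update it is meant to cancel, and this feedback distorts the distribution that an auditor sees.

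## 3 Analysis on Fully Trained Networks

### 3.1 Definitions and Assumptions

**Definition 3.1 (Undetectable backdoor).** A training procedure *admits an undetectable backdoor* if an efficient algorithm, given the data, minibatches and hyperparameters, outputs $\theta(0)$ and $z\in\{\pm1\}^d$ with the following properties.

1. **Undetectability.** The law of $\theta(0)$, and hence of the entire run, is within TV distance $d^{-\Omega(1)}$ of the honest law.
2. **Precision.** With probability $1-d^{-\Omega(1)}$, we have $\|W(T)z\|\le2^{-(1-o(1))d/m}$.
3. **Exclusivity.** There is a threshold $\nu=2^{-o(d/m)}$ such that every efficient algorithm, given the data and the entire run, has probability at most $d^{-\Omega(1)}$ of finding a nonzero $z'\in\mathbb Z^d$ with $\|z'\|_\infty\le2B$ and $\|W(T)z'\|\le\nu$.

Bogdanov et al. define the *strength* of a backdoor as a ratio of output distances. The numerator is the smallest distance an efficient outsider achieves on two distinct grid inputs. The denominator is the largest distance between two inputs that differ by the key. If $\psi(\cdot\,;\vartheta(T))$ is bi-Lipschitz with distortion $\beta$, Definition 3.1 gives strength at least $2^{(1-o(1))d/m}/\beta$.

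**Assumption 3.2 (Data and smoothness).** We have $\epsilon=1$ and $\|x_i\|\le1$. Each $\ell_i(h,\vartheta)$ is $C^3$ and, for a constant $\lambda$,
$$\|\nabla_h\ell_i\|\le\lambda,\qquad\|\nabla^2\ell_i\|\le\lambda,\qquad\|\nabla^3\ell_i\|\le d^{O(1)},\qquad\eta\lambda\le1/2.$$

We call $\tau:=\lambda\eta T$ the *horizon*.

**Assumption 3.3 (Short integer solutions, SIS).** For every constant $a\in(0,1)$ and every $B'\le d^{O(1)}$, there is a prime $q\le d^{O(1)}$ with the following property. Let $n=\lceil d^a\rceil$. Given a uniform $A\in\mathbb Z_q^{n\times d}$, every efficient algorithm has negligible probability of finding a nonzero $(z,e)\in\mathbb Z^{d+n}$ with $\|(z,e)\|_\infty\le B'$ and $Az+e\equiv0\pmod q$.

- **Global smoothness.** MLP losses satisfy these derivative bounds only on bounded sets. Corollary 3.5 shows that this suffices.
- **Lattice hardness.** Assumption 3.3 is the normal form of SIS. It follows from the worst-case hardness of approximating the shortest independent vectors problem within polynomial factors (Ajtai, 1996; Micciancio and Regev, 2007). Our constructions use it only for exclusivity.

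### 3.2 Main Results

> **Theorem 3.4 (Backdoors in a trained layer).** Suppose Assumptions 3.2 and 3.3 hold. Suppose every $x_i$ is within distance $s$ of a given $r$-dimensional subspace $\mathcal S_{big}$, and that for a constant $c>0$,
> $$m(1+\tau)\le d^{1-c},\qquad r\le d^{1-c},\qquad\tau^2+\frac{mr}{d}\le d^{1/2-c},\qquad se^{2\tau}\le d^{1/4}.$$
> Then training admits an undetectable backdoor.

**Discussion on Theorem 3.4.** Taking $r=0$ and $s=1$ covers every dataset in the unit ball, for $m\le d^{1-\Omega(1)}$ and $\tau\le\frac18\ln d$. This is not restricted to lazy training. The initial features $W(0)x_i$ have norm about $\sqrt{m/d}\to0$, whereas the learned part may have norm of order one.

When $s=0$, the horizon may be polynomial. For example, $m=\sqrt d$, $r=d^{0.9}$ and $\tau=d^{0.2}$ are allowed.

**Proof sketch.** Let $v_z$ be the normalized projection of a random key onto $\mathcal S_{small}=\mathcal S_{big}^\perp$. We keep an honest initialization except for the $m$ numbers $u=Zv_z$. After rescaling, the map $u\mapsto W(T)z$ is the identity plus a contraction. Repeated simulation of training therefore solves $W(T)z\approx0$ to exponential precision.

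For undetectability, we bound the second moment of the likelihood ratio. The feedback through training enters as a ratio of Jacobian determinants. Its first-order terms nearly cancel, and the remainder is controlled by the Frobenius norm of the sensitivity.

For exclusivity, we show that tiny shifts barely change the law of the trained weights. We can then write an SIS instance into their low-order bits and run GD backwards. Appendix A contains the proofs.

**Quantifying the strength.** Consider the MLP $W_L\phi(W_{L-1}\cdots\phi(W_1x))$ of fixed depth, with hidden width $m$ and at most $m$ outputs. Initialize all weights independently from $\mathcal N(0,1/\text{fan-in})$. Let $\phi\in C^3$ satisfy $\phi(0)=0$ and $\inf\phi'>0$, with $\phi',\phi'',\phi'''$ bounded. One example is $x+\tanh x$.

> **Corollary 3.5.** Suppose Assumption 3.3 holds, $d^c\le m\le d^{1-c}$, and all inputs and labels have norm at most one. For every constant $t_0$ there is a constant $\eta_0>0$ with the following property. Full-batch GD on all layers, with squared loss, $\eta\le\eta_0$ and $\eta T\le t_0$, admits an undetectable backdoor. With probability $1-d^{-\Omega(1)}$, its strength for the last hidden layer is at least $2^{(1-o(1))d/m}$.

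**Why activation smoothness matters.** Both parts of the proof differentiate the training map. For ReLU, this map is in general discontinuous. Xu et al. also show that the initial ReLU gradient need not be close to low rank, so the structure used in the next section is lost as well.

## 4 Whitened Data and the Limits of Planting

Whitened inputs have norm about $\sqrt d$ and no preferred subspace, so Theorem 3.4 does not apply to them. Here we use the mechanism of Xu et al. directly. With few outputs, a smooth activation and a small initialization, training mostly acts on the row space of the readout. As in their analysis, the first layer is trained and the readout is fixed.

**Assumption 4.1 (Low-rank training regime).** Let $c>0$, $C\ge1$ and $a\in(0,c/4]$ be constants. We run full-batch GD with $\ell_i(h)=\frac12\|W_2\phi(h)-y_i\|^2$, where:

- $\frac1N\sum_ix_ix_i^\top=I_d$, $\|x_i\|^2\le Cd$ and $\|y_i\|\le d^a$.
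- $\phi\in C^3$ is odd, and $\phi,\phi',\phi'',\phi'''$ are bounded by $C$.
- The columns of $W_2\in\mathbb R^{K\times m}$ have norm at most $d^a/\sqrt m$, and the absolute row sums of $W_2^\top W_2$ are at most $C$.
- $d^c\le m\le d^{1-c}$ and $\epsilon=m^{-1/4}$.

This includes $\tanh$ networks with constant $K$ and readout entries of size $O(m^{-1/2})$.

> **Theorem 4.2 (Logarithmic training time is the threshold).** Suppose Assumption 3.3 holds.
>
> 1. For all $c,C$ there are $a,\eta_0>0$ such that, under Assumption 4.1, training with $\eta\le\eta_0$ and $\eta T\le a\ln d$ admits an undetectable backdoor.
> 2. Let $C$ be large enough. For every $a\in(0,c/4]$ there are a constant $a'$ and a distribution of instances satisfying Assumption 4.1 on which no efficient algorithm achieves both undetectability and precision when $\eta\le1$ and $\eta T\ge a'\ln d$.

**Discussion on Theorem 4.2.** Both parts come from the $K$ trained directions, which forget their initialization exponentially fast. Early on, the trainer can compensate for this contraction cheaply because it has low rank. Later, the labels determine these directions, and a key would solve a lattice problem encoded in the labels. Appendix B contains the proof.

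## 5 Related Work

**Statistically undetectable backdoors.** The closest work is Bogdanov et al. (2026), from which we take the threat model, sign-vector keys and notion of strength. They obtain TV distance $\tilde O(\sqrt{m/d})$ and strength roughly $2^{d/m}/\beta$ for a frozen Gaussian layer. Their second-moment method is related to work on the symmetric perceptron (Aubin et al., 2019; Perkins and Xu, 2021; Abbe et al., 2021). Lemma A.1 extends it to a constraint that depends nonlinearly on the matrix. Our result does not contain theirs, since a frozen layer permits arbitrary training of the remaining layers.

**Other white-box backdoors.** The white-box constructions of Goldwasser et al. (2022) use one layer of untrained random features. They are computationally undetectable and have no strength guarantee. Kalavasis et al. (2024) obfuscate the network. Choudhary et al. (2026) and Eggen et al. (2026) treat practical classifiers under computational or empirical notions of undetectability.

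**Low-dimensional training.** Yaras et al. (2023) found invariant subspaces for deep linear networks, and Xu et al. (2026) found approximate ones for smooth MLPs. Their bounds concern the updates. We need bounds on the derivative of the updates with respect to the initialization, and we prove them separately.

**Hardness and smoothing.** Vafa and Vaikuntanathan (2025) based the hardness of Gaussian number partitioning on lattices. Treating base-$q$ carries as small errors, as in Lemma A.4, follows Lyubashevsky et al. (2010). Invertibility of GD steps was used by Lee et al. (2016). Our singular value estimate is a standard smoothed-analysis argument (Sankar et al., 2006).

## 6 Conclusion

Statistically undetectable backdoors of exponential strength do not require a frozen layer. For the smooth training procedures studied here, even a complete, verified training transcript cannot rule them out if the trainer chose the initialization.

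### 6.1 Limitations and Future Work

**Limitations.** The trainer must know the data, the minibatches and the stopping time. The key is guaranteed only at that time. As with a frozen layer, full strength needs about $d/m$ bits of precision, and the TV bound is inverse polynomial. Section 4 requires an odd activation and a fixed readout.

**Future work.** ReLU activations and adaptive optimizers remain open. So does the optimal horizon under Assumption 3.2.

## References

- Abbe, Li, Sly (2021). Proof of the contiguity conjecture and lognormal limit for the symmetric perceptron. FOCS.
- Ajtai (1996). Generating hard instances of lattice problems. STOC.
- Aubin, Perkins, Zdeborová (2019). Storage capacity in symmetric binary perceptrons. J. Phys. A.
- Bogdanov, Rosen, Vafa (2026). Statistically undetectable backdoors in deep neural networks. ICML; arXiv:2607.09532.
- Choudhary, Patlan, Palumbo, Hooda, Fawaz, Jha (2026). Undetectable backdoors in model parameters. arXiv:2605.04209.
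- Eggen, Reiestad, Gjøsteen, Strümke (2026). Backdoor channels hidden in latent space. arXiv:2605.13214.
- Goldwasser, Kim, Vaikuntanathan, Zamir (2022). Planting undetectable backdoors in machine learning models. FOCS.
- Kalavasis, Karbasi, Oikonomou, Sotiraki, Velegkas, Zampetakis (2024). Injecting undetectable backdoors in obfuscated neural networks and language models. NeurIPS.
- Lee, Simchowitz, Jordan, Recht (2016). Gradient descent only converges to minimizers. COLT.
- Lyubashevsky, Palacio, Segev (2010). Public-key cryptographic primitives provably as secure as subset sum. TCC.
- Micciancio, Regev (2007). Worst-case to average-case reductions based on Gaussian measures. SIAM J. Comput.
- Perkins, Xu (2021). Frozen 1-RSB structure of the symmetric Ising perceptron. STOC.
- Sankar, Spielman, Teng (2006). Smoothed analysis of the condition numbers and growth factors of matrices. SIAM J. Matrix Anal. Appl.
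- Vafa, Vaikuntanathan (2025). Symmetric perceptrons, number partitioning and lattices. STOC.
- Xu, Yaras, Asato, Qu, Balzano (2026). Emergent low-rank training dynamics in MLPs with smooth activations. arXiv:2602.06208.
- Yaras, Wang, Hu, Zhu, Balzano, Qu (2023). The law of parsimony in gradient descent for learning deep linear networks. arXiv:2306.01154.

## A Proofs for Section 3

Throughout, $d$ is sufficiently large, and distances between matrices are in Frobenius norm. We use a standard consequence of the descent lemma. If $\mathcal L\ge0$, $\|\nabla^2\mathcal L\|\le\lambda$ and $\eta\lambda\le1$, then full-batch GD does not increase $\mathcal L$, and
$$\|\theta(t)-\theta(0)\|^2\le\eta t\sum_{j<t}\eta\|\nabla\mathcal L(\theta(j))\|^2\le2\eta t\,\mathcal L(\theta(0)).\tag{1}$$

### A.1 Supporting Results

#### A.1.1 Planting a Key Under Feedback

Fix $c\in(0,1/4)$ and $m\le d^{1-c}$. The first lemma involves the following objects.

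- An orthogonal projector $\Pi$ and an efficiently recognizable set $\mathcal K\subseteq\{\pm1\}^d$. We require $|\mathcal K|\ge2^{d-1}$ and $\|z-\Pi z\|^2\le6d^{1-c}$ on $\mathcal K$. Put $v_z=\Pi z/\|\Pi z\|$.
- A closed set $\mathcal T\subseteq\mathbb R^{m\times d}$ of standard Gaussian measure $1-d^{-\Omega(1)}$, and its neighborhood $\mathcal D=\{Z:\operatorname{dist}(Z,\mathcal T)<\sqrt d\}$.
- Efficiently computable $C^1$ maps $G_z:\mathbb R^{m\times d}\to\mathbb R^m$ for $z\in\mathcal K$. Put $F_z(Z)=Zv_z+G_z(Z)$, and let $J_{z,z'}(Z)$ be the $m\times m$ matrix of $u\mapsto DG_z(Z)[uv_{z'}^\top]$.

**Lemma A.1.** Suppose $\|J_{z,z'}\|_F\le\delta$ on $\mathcal D$ for all $z,z'\in\mathcal K$. Suppose also that $\mathbb E[\|G_z(Z)\|^2\mathbf 1_{\mathcal T}(Z)]\le R^2$ for a standard Gaussian $Z$ and an independent uniform $z\in\mathcal K$. If
$$\delta\le d^{-c}\qquad\text{and}\qquad R^2+\delta^2m\le d^{1/2-c},$$
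then one can efficiently sample $(Z,z)$ such that $Z$ is within TV distance $d^{-\Omega(1)}$ of standard Gaussian, and $\|F_z(Z)\|\le2^{-(1-o(1))d/m}$ with probability $1-d^{-\Omega(1)}$.

*Proof.* Let $h_2$ be the binary entropy function, and set
$$\omega=\frac1{\ln d},\qquad U=d^{1/4-c/4},\qquad k=(1-h_2(\omega))d-2,\qquad\kappa=2\cdot2^{-k/m}e^{\sqrt d/m}.$$
Since $d/m\ge d^c$, we have $\kappa\sqrt m=2^{-(1-o(1))d/m}$.

**The sampler.** Independently draw a uniform $z\in\mathcal K$, a standard Gaussian $Z^\circ$, and a uniform $y\in[-\kappa,\kappa]^m$. Put
$$Z(u)=Z^\circ(I-v_zv_z^\top)+uv_z^\top.$$
Iterate $u\leftarrow y-G_z(Z(u))$ from $u=0$, and output $Z(u)$ at the limit.

Call the draw *successful* if $\operatorname{dist}(Z(0),\mathcal T)\le\sqrt d/4$ and the iteration has a fixed point of norm at most $U$. The first condition makes the iteration map $\delta$-Lipschitz on the ball $\|u\|\le\sqrt d/2$. On success, the fixed point is therefore unique in this ball. The iterates have norm at most $2U$ and converge geometrically, and the output satisfies $F_z=y$. The output on failure is irrelevant.

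Let $u^\circ=Z^\circ v_z$. With probability $1-d^{-\Omega(1)}-16m/d$, we have $Z^\circ\in\mathcal T$ and $\|u^\circ\|\le\sqrt d/4$. The first condition then holds, and
$$\|G_z(Z(0))\|\le\|G_z(Z^\circ)\|+\delta\|u^\circ\|.$$
By Markov's inequality, the right side is at most $U/4$ outside a further event of probability $32d^{-c/2}$. In that case the iteration maps the ball of radius $U$ into itself. The failure probability is thus $d^{-\Omega(1)}$.

**The likelihood ratio.** Let $g$ be the standard Gaussian density on $\mathbb R^m$, and let $\pi$ be the density of $y$. Define
$$\mathcal D_z=\{Z:\operatorname{dist}(Z(I-v_zv_z^\top),\mathcal T)\le\sqrt d/4,\ \|Zv_z\|\le U\}.$$
Fix $z$ and change variables from $y$ to $u$. Relative to the Gaussian law, the successful outputs have the sub-probability density
$$\Lambda_z(Z)=\mathbf 1_{\mathcal D_z}(Z)\,\frac{\pi(F_z(Z))\det(I+J_{z,z}(Z))}{g(Zv_z)}.$$
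Since $\delta\le1/2$,
$$\Lambda_z\le(2/\kappa)^me^{U^2/2}\le2^ke^{-\sqrt d/2}.\tag{2}$$

**Overlaps.** For independent uniform $z,z'\in\mathcal K$, let $\rho=\langle v_z,v_{z'}\rangle$. We have $|\rho|\le\sqrt{2/d}\,|\langle v_z,z'\rangle|$, so Hoeffding's inequality gives
$$\mathbb P(|\rho|\ge t)\le4e^{-dt^2/4}.\tag{3}$$
Moreover, $\|v_z-z/\sqrt d\|\le2\sqrt{6d^{-c}}$, so $|\rho-\langle z,z'\rangle/d|\le\omega$. If $|\rho|>1-\omega$, then $z'$ is within Hamming distance $\omega d$ of $\pm z$. Counting these vectors gives
$$\mathbb P(|\rho|>1-\omega)\le2^{-k}.\tag{4}$$

**Pairs with $|\rho|\le1-\omega$.** Condition on the action of $Z$ on $\{v_z,v_{z'}\}^\perp$. The remaining coordinates are $(u,u')=(Zv_z,Zv_{z'})$. They have a Gaussian density $g_\rho$ with covariance $\Gamma$. The map $(u,u')\mapsto(F_z,F_{z'})$ has derivative $I+\mathbf J\Gamma^{-1}$, where
$$\Gamma=\begin{pmatrix}I&\rho I\\\rho I&I\end{pmatrix},\qquad\mathbf J=\begin{pmatrix}J_{z,z}&J_{z,z'}\\J_{z',z}&J_{z',z'}\end{pmatrix}.$$
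On $\mathcal D$ we have $\|\mathbf J\Gamma^{-1}\|_F\le2\delta/\omega\le1/2$.

Any two points of $\mathcal D_z\cap\mathcal D_{z'}$ in this slice are at distance at most $3U/\sqrt\omega=o(\sqrt d)$. The segment between them lies in $\mathcal D$, so the map is injective on this set. Integrating over the set therefore gives
$$\int\pi(F_z)\,\pi(F_{z'})\det(I+\mathbf J\Gamma^{-1})\,du\,du'\le1.$$
Consequently,
$$\mathbb E_Z[\Lambda_z\Lambda_{z'}]\le\sup_{\mathcal D_z\cap\mathcal D_{z'}}\ \frac{g_\rho(u,u')}{g(u)g(u')}\cdot\frac{\det(I+J_{z,z})\det(I+J_{z',z'})}{\det(I+\mathbf J\Gamma^{-1})}.$$

The first factor equals
$$(1-\rho^2)^{-m/2}\exp\left(\frac{2\rho\langle u,u'\rangle-\rho^2(\|u\|^2+\|u'\|^2)}{2(1-\rho^2)}\right).$$
Using $2|\langle u,u'\rangle|\le\|u\|^2+\|u'\|^2\le2U^2$, this is at most $\exp(m\rho^2/(2\omega)+|\rho|U^2)$.

For the second factor, the power series of the logarithm gives $|\ln\det(I+X)-\operatorname{tr}X|\le\|X\|_F^2$ whenever $\|X\|_F\le1/2$. The logarithm of this factor is thus at most
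$$\operatorname{tr}\big(\mathbf J(I-\Gamma^{-1})\big)+\frac{6\delta^2}{\omega^2}\le\frac{2\delta\sqrt{2m}\,|\rho|}{\omega}+\frac{6\delta^2}{\omega^2}\le m\rho^2+\frac{8\delta^2}{\omega^2}.$$
Substituting the bounds on $m$, $U$ and $\delta$ yields
$$\mathbb E_Z[\Lambda_z\Lambda_{z'}]\le\exp\big(d^{-c/3}(1+d\rho^2)\big).\tag{5}$$

**Conclusion.** Let $\Lambda=\mathbb E_z\Lambda_z$. By (3), the right side of (5) has mean $1+O(d^{-c/3})$. By (2), (4) and $\mathbb E_Z\Lambda_z\le1$, the remaining pairs contribute at most $e^{-\sqrt d/2}$ to $\mathbb E\Lambda^2$. Since $\mathbb E\Lambda=1-d^{-\Omega(1)}$, we get $\mathbb E(\Lambda-1)^2\le d^{-\Omega(1)}$. The TV distance is at most $\mathbb E|\Lambda-1|$ plus the failure probability. ∎

#### A.1.2 Sensitivity of Training

Let $\Psi$ be the map $\theta(0)\mapsto\theta(T)$, and let $\mathbf H_t=\nabla^2\mathcal L_t(\theta(t))$. For $w\in\mathbb R^d$, define $\iota_wu=(uw^\top,0)$, which maps $\mathbb R^m$ into parameter space. Its adjoint is $\iota_w^*(X,\vartheta)=Xw$.

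Given an $m\times m$ matrix $0\preceq\bar H\preceq\lambda I$, define
$$\bar{\mathbf H}(X,\vartheta)=(\bar HX,0),\qquad\mathbf E_t=\mathbf H_t-\bar{\mathbf H},$$
and let $M$ be the $T$-th power of $I-\eta\bar H$.

**Lemma A.2.** If $\|\mathbf H_t\|\le\lambda$ and $\eta\lambda\le1/2$, then
$$\begin{aligned}\|\iota_w^*D\Psi\,\iota_{w'}-\langle w,w'\rangle M\|_F\le{}&\eta T\max_t\|\iota_w^*\mathbf E_t\iota_{w'}\|_F\\&+(\eta T)^2e^\tau\max_t\|\mathbf E_t\iota_w\|\,\max_t\|\mathbf E_t\iota_{w'}\|_F.\end{aligned}$$

*Proof.* Put $P_{t,j}=(I-\eta\mathbf H_{t-1})\cdots(I-\eta\mathbf H_j)$ and $Q=I-\eta\bar{\mathbf H}$. Then $D\Psi=P_{T,0}$ and $\|P_{t,j}\|\le e^\tau$. Telescoping in the two possible orders gives
$$P_{T,0}-Q^T=-\eta\sum_{t<T}Q^{T-1-t}\mathbf E_tP_{t,0},\qquad P_{t,0}=Q^t-\eta\sum_{j<t}P_{t,j+1}\mathbf E_jQ^j.$$
Substitute the second identity into the first, and multiply by $\iota_w^*$ and $\iota_{w'}$. The bound follows because $Q$ and $\mathbf E_t$ are symmetric, $Q\iota_w=\iota_w(I-\eta\bar H)$, $\|I-\eta\bar H\|\le1$ and $\iota_w^*\iota_{w'}=\langle w,w'\rangle I$. ∎

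#### A.1.3 Hardness for Trained Weights

In this subsection, assume globally that $\|\nabla^2\mathcal L_t\|\le\lambda$ and $\|\nabla^3\mathcal L_t\|\le d^{O(1)}$. Assume also that $\eta\lambda\le1/2$ and $\epsilon\ge1/d$. Each GD step is the identity plus a $\frac12$-Lipschitz map. It is therefore a $C^2$ diffeomorphism, and fixed-point iteration inverts it efficiently.

**Lemma A.3.** For an honest run and any independent random vector $\xi$,
$$\mathrm{TV}\big(\theta(T),\theta(T)+\xi\big)\le e^{2\tau}d^{O(1)}\,\mathbb E\|\xi\|.$$

*Proof.* The densities $p_t$ of $\theta(t)$ satisfy $p_{t+1}(\theta(t+1))=p_t(\theta(t))/\det(I-\eta\mathbf H_t)$. The gradient of the log-determinant has norm at most $d^{O(1)}$, and $\|(I-\eta\mathbf H_t)^{-1}\|\le e^{2\eta\lambda}$. Hence
$$\|\nabla\ln p_{t+1}(\theta(t+1))\|\le e^{2\eta\lambda}\big(\|\nabla\ln p_t(\theta(t))\|+d^{O(1)}\big).$$
The Gaussian initialization has $\mathbb E\|\nabla\ln p_0\|\le d^{O(1)}$, so $\int\|\nabla p_T\|\le e^{2\tau}d^{O(1)}$. A fixed shift $\xi$ changes $p_T$ by at most $\|\xi\|\int\|\nabla p_T\|$ in $L^1$. Averaging over $\xi$ finishes the proof. ∎

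**Lemma A.4.** Suppose Assumption 3.3 holds, and fix $a\in(0,1)$. Given a uniform $\alpha\in[0,1)^d$, every efficient algorithm has negligible probability of finding a nonzero $z\in\mathbb Z^d$ with $\|z\|_\infty\le2B$ and $\operatorname{dist}(\langle\alpha,z\rangle,\mathbb Z)\le e^{-d^a}$.

*Proof.* Take an SIS instance with $n=\lceil d^{a/2}\rceil$, $B'=2Bd$ and rows $A_j\in\{0,\dots,q-1\}^d$. For a uniform $\zeta\in[0,1)^d$, the vector
$$\alpha=\sum_{j=1}^nq^{-j}A_j+q^{-n}\zeta$$
is uniform. Let $\alpha_j=q^j\alpha\bmod1$, so that $q\alpha_{j-1}=A_j+\alpha_j$.

Given a solution $z$, write $\langle\alpha_j,z\rangle=e_j+f_j$, where $e_j$ is the nearest integer. Then $|e_j|\le2Bd$ and $|f_j|\le q^je^{-d^a}$. Moreover,
$$\langle A_j,z\rangle+e_j-qe_{j-1}=qf_{j-1}-f_j.$$
The left side is an integer, and the right side has magnitude at most $2q^ne^{-d^a}<1$. Both therefore vanish, and $(z,e_1,\dots,e_n)$ solves the SIS instance. ∎

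**Lemma A.5.** Suppose Assumption 3.3 holds and $m(1+\tau)\le d^{1-c}$. Then every initialization that satisfies undetectability also satisfies exclusivity, with $\nu=\exp(-d^{1-c/2}/m)$.

*Proof.* It suffices to show that an attacker has negligible success probability on an honest run. Put $\gamma=\sqrt\nu$, so that $\gamma\le\exp(-d^{c/2}(1+\tau)/2)$.

Given a uniform $\alpha\in[0,1)^d$, perform an independent honest run. Let $w$ be the first row of $W(T)$, and replace it by $w+\xi$, where
$$\xi=\gamma\big((\alpha-w/\gamma)\bmod1\big).$$
Conditionally on the run, $\xi$ is uniform on $[0,\gamma)^d$, so it is independent of the run. By Lemma A.3, the replacement changes the law of $\theta(T)$ negligibly. Inverting the $T$ steps yields an entire run whose law is negligibly far from honest. Give this run to the attacker.

We have $w+\xi\in\gamma(\alpha+\mathbb Z^d)$. A successful answer $z'$ therefore satisfies
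$$\operatorname{dist}(\langle\alpha,z'\rangle,\mathbb Z)\le\nu/\gamma\le e^{-d^{c/3}}.$$
By Lemma A.4, this has negligible probability. ∎

### A.2 Proof of Theorem 3.4

We may assume $c<1/4$. Draw $\vartheta(0)$ honestly and condition on it. The planting bounds below are uniform in its value.

**Choice of keys.** Let $\Pi$ project onto $\mathcal S_{big}^\perp$, and put $b=\sqrt{2\ln(12N)}$. Let $\mathcal K$ consist of the sign vectors with
$$\|z-\Pi z\|^2\le6r,\qquad\max_i|\langle x_i,z\rangle|\le b,\qquad\max_i|\langle\Pi x_i,z\rangle|\le bs.$$
By the inequalities of Markov and Hoeffding, each condition fails for at most one sixth of all sign vectors. Thus $|\mathcal K|\ge2^{d-1}$, and $\|\Pi z\|^2\ge d/2$ on $\mathcal K$.

Take $\mathcal T=\mathbb R^{m\times d}$ and
$$G_z(Z)=\frac{\sqrt d}{\|\Pi z\|}\big(W(T)-W(0)\Pi\big)z,\qquad\text{so that}\qquad F_z(Z)=\frac{\sqrt d}{\|\Pi z\|}W(T)z.$$

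**Size of $G_z$.** The gradient bound gives $\|W(T)-W(0)\|_F\le\tau$. Also, $\mathbb E\|W(0)(I-\Pi)\|_F^2=mr/d$. For every fixed matrix $X$, we have $\mathbb E_{z\in\mathcal K}\|Xz\|^2\le2\|X\|_F^2$. We may therefore take $R^2=8(\tau^2+mr/d)$.

**Sensitivity of $G_z$.** The Hessian $\mathbf H_t$ is an average of the operators $S_i^*(\nabla^2\ell_i)S_i$, where $S_i(X,\vartheta)=(Xx_i,\vartheta)$. We have $\|S_i\|\le1$ and $\|S_i\iota_w\|=|\langle x_i,w\rangle|$. Writing $|w|_*=\max_i|\langle x_i,w\rangle|$, we obtain
$$\|\mathbf H_t\|\le\lambda,\qquad\|\mathbf H_t\iota_w\|\le\lambda|w|_*,\qquad\|\iota_w^*\mathbf H_t\iota_{w'}\|\le\lambda|w|_*|w'|_*.$$
For the last two operators, the Frobenius norm is at most $\sqrt m$ times the operator norm. On $\mathcal K$ we have $|z|_*\le b$ and $|v_{z'}|_*\le bs\sqrt{2/d}$. Finally,
$$J_{z,z'}=\|\Pi z\|^{-1}\big(\iota_z^*D\Psi\,\iota_{v_{z'}}-\langle z,v_{z'}\rangle I\big).$$
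Apply Lemma A.2 with $\bar H=0$, and use $\tau+\tau^2e^\tau\le2e^{2\tau}$. This gives
$$\|J_{z,z'}\|_F\le\frac{4b^2\sqrt m\,se^{2\tau}}d\le4b^2\sqrt m\,d^{-3/4}=:\delta.$$

It follows that $\delta\le d^{-c/2}$ and $R^2+\delta^2m\le d^{1/2-c/2}$. Lemma A.1, with $c/2$ in place of $c$, gives undetectability and precision. Lemma A.5 gives exclusivity. ∎

### A.3 Proof of Corollary 3.5

**Localization.** Write the initialization of the later layers as a sum $\vartheta^a+\vartheta^b$ of independent centered Gaussians, where $\vartheta^b$ has coordinate variance $d^{-4}$. With probability $1-d^{-\Omega(1)}$, the matrix $W_1(0)$ and every matrix in $\vartheta^a$ have operator norm at most $3$, and $\|\vartheta^b\|\le1$. On this event, the initial loss is at most a constant $C_0$.

Condition on a $\vartheta^a$ satisfying these bounds. Put $\varrho=5+\sqrt{2t_0C_0}$, and multiply $\ell_i(h,\vartheta)$ by
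$$\chi\big(\|(h,\vartheta-\vartheta^a)\|/\varrho\big).$$
Here $\chi$ is a $[0,1]$-valued, piecewise polynomial $C^3$ function, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$.

On the support of this cutoff, the activation vectors and the operator norms of the later layers are bounded. Matrix-vector multiplication is a bounded bilinear map, and entrywise products satisfy $\|u\odot u'\|\le\|u\|\|u'\|$. The chain rule therefore bounds the first three derivatives of the modified loss by a constant $\lambda$ independent of the dimensions. With $\eta_0=1/(2\lambda)$, Theorem 3.4 applies to the modified loss with $r=0$, $s=1$ and $\tau\le\lambda t_0$.

By (1), on the event above, the modified run satisfies $\|(W_1(t)x_i,\vartheta(t)-\vartheta^a)\|<\varrho$ throughout. It thus equals the true run. By undetectability, this event also has probability $1-d^{-\Omega(1)}$ after planting. All three properties transfer to the true run.

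**Distortion.** Fix $2\le l\le L-1$ in the honest modified run. Let $\Xi$ be an independent standard Gaussian $m\times m$ matrix. By Lemma A.3, for some $\sigma=d^{-O(1)}$, the matrices $W_l(T)$ and $X=W_l(T)+\sigma\Xi$ are within TV distance $1/d$.

Let $D_j$ be the distance from row $j$ of $X$ to the span of the other rows. Gaussian anti-concentration gives $\mathbb P(D_j\le\sigma/(md))\le1/(md)$. Since $\|X^{-1}\|_F^2=\sum_jD_j^{-2}$, we conclude that $\|W_l(T)^{-1}\|\le d^{O(1)}$ with probability at least $1-2/d$.

By (1), $\|W_l(T)\|=O(1)$ on the localization event. Both bounds transfer to the planted run. As $\phi$ is bi-Lipschitz and the depth is fixed, the map from $W_1x$ to the last hidden layer has distortion $d^{O(1)}=2^{o(d/m)}$. ∎

## B Proof of Theorem 4.2

### B.1 Planting Before the Threshold

Write $X\lesssim Y$ if $X\le d^{C'a}Y$ for large $d$, where $C'$ depends only on $C$. We choose $a$ at the end. Averages over the samples are denoted by $\operatorname{avg}$.

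**Each Hessian is close to a fixed low-rank matrix.** Put $h_i=Wx_i$, $e_i=W_2\phi(h_i)-y_i$ and $D_i=\operatorname{diag}\phi'(h_i)$. Then
$$\nabla^2\ell_i(h_i)=D_iW_2^\top W_2D_i+\operatorname{diag}\big((W_2^\top e_i)\odot\phi''(h_i)\big).$$
Assumption 4.1 gives $\|W_2\|^2\le C$ and $\|W_2^\top e_i\|_\infty\le C^2+d^{2a}/\sqrt m\le C^2+1$. By whitening, $\|\nabla^2\mathcal L\|\le\lambda:=3C^3$ everywhere. The third derivative is bounded by $d^{O(1)}$. Take $\eta_0=1/(2\lambda)$, and note that $e^\tau\lesssim1$.

Let
$$\bar H=\phi'(0)^2W_2^\top W_2,\qquad E_i=\nabla^2\ell_i(h_i)-\bar H,\qquad\mu_i=\min\{1,\|h_i\|/\sqrt m\}.$$
The column bound on $W_2$ gives
$$\|\bar H\|_F\lesssim1,\qquad\|W_2(D_i-\phi'(0)I)\|_F\lesssim\mu_i,\qquad\|W_2^\top e_i\|_\infty\lesssim\|e_i\|/\sqrt m.$$
Since $\phi''(0)=0$, we also have $\|\phi''(h_i)\|\le C\sqrt m\,\mu_i$. Therefore
$$\|E_i\|_F\lesssim(1+\|e_i\|)\mu_i,\qquad\|E_i\|\lesssim\mu_i+\|e_i\|/\sqrt m.\tag{6}$$

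**Control along the run.** Let
$$\mathcal T=\{Z:\|Z\|_F\le2\sqrt{md},\ \mathcal L(W(0))\le d^{3a}\}.$$
At initialization, the coordinates of $\phi(h_i)$ are independent, centered and bounded. Hence $\mathbb E\mathcal L(W(0))\le C^2d^{2a}$, and $\mathcal T$ has measure $1-d^{-\Omega(1)}$.

By whitening, $\sqrt{\mathcal L}$ is $O(1)$-Lipschitz in $W$. For $Z\in\mathcal D$ we thus have $\mathcal L(W(0))\lesssim1$ and $\|W(0)\|_F\le3\epsilon\sqrt m$. By (1), throughout the run,
$$\operatorname{avg}\|e_i\|^2\lesssim1,\qquad\|W(t)-W(0)\|_F\lesssim1,\qquad\operatorname{avg}\mu_i^2\le\|W(t)\|_F^2/m\lesssim\epsilon^2.$$
Combining these bounds with (6), Cauchy–Schwarz and $\mu_i\le1$ gives
$$\operatorname{avg}\|E_i\|_F\lesssim\epsilon,\qquad\operatorname{avg}\|E_i\|^2\lesssim\epsilon^2,\qquad\operatorname{avg}\|E_i\|_F^2\lesssim1.\tag{7}$$

**Sensitivity along keys.** Take $\Pi=I$, so that $v_z=z/\sqrt d$. With $b$ as in Appendix A.2, let $\mathcal K$ consist of the sign vectors with $|\langle x_i,z\rangle|\le b\|x_i\|$ for all $i$. Then $|\mathcal K|\ge2^{d-1}$, and $|\langle x_i,v_z\rangle|\lesssim1$ on $\mathcal K$.

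We have $\mathbf E_t\iota_vu=\operatorname{avg}\langle x_i,v\rangle E_iu\,x_i^\top$. Whitening implies $\|\operatorname{avg}w_ix_i^\top\|_F^2\le\operatorname{avg}\|w_i\|^2$ for all vectors $w_i$. Hence (7) gives, for $v=v_z$ and $v'=v_{z'}$,
$$\|\iota_v^*\mathbf E_t\iota_{v'}\|_F\lesssim\epsilon,\qquad\|\mathbf E_t\iota_v\|\lesssim\epsilon,\qquad\|\mathbf E_t\iota_{v'}\|_F\lesssim1.\tag{8}$$

**Undoing the low-rank contraction.** The matrix $M$ of Lemma A.2 satisfies
$$\|M\|\le1,\qquad\|M^{-1}\|\le e^{2\tau}\lesssim1,\qquad\|M^{-1}-I\|_F\le\|M^{-1}\|\,\eta T\|\bar H\|_F\lesssim1.$$
Define
$$G_z(Z)=\epsilon^{-1}\big(M^{-1}W(T)-W(0)\big)z,\qquad\text{so that}\qquad W(T)z=\epsilon MF_z(Z).$$
Then $J_{z,z'}=M^{-1}(\iota_v^*D\Psi\,\iota_{v'}-\langle v,v'\rangle M)$. By Lemma A.2 and (8), we may take $\delta\lesssim\epsilon\le d^{-c/4}$.

The decomposition
$$M^{-1}W(T)-W(0)=M^{-1}(W(T)-W(0))+(M^{-1}-I)W(0)$$
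lets us take $R^2\lesssim\epsilon^{-2}+\|M^{-1}-I\|_F^2\lesssim\sqrt m$. Thus $R^2+\delta^2m\lesssim\sqrt m\le d^{1/2-c/2}$.

For small enough $a$, Lemma A.1 applies with $c/8$ in place of $c$. Since $m(1+\tau)\le d^{1-c/2}$, Lemma A.5 applies as well. This proves part 1. ∎

### B.2 Impossibility After the Threshold

**The instances.** Let $\phi$ be a fixed odd $C^3$ function that equals the identity on $[-1,1]$ and is bounded together with its first three derivatives. Take $N=d$, with inputs given by the columns of $\sqrt d\,I_d$.

Put $K=\lceil d^a\rceil$. Let the rows of $W_2$ be the normalized indicators of $K$ disjoint sets of $\lfloor m/K\rfloor$ neurons, so that $W_2W_2^\top=I$. Draw the label matrix $Y$ uniformly from $[0,1)^{K\times d}$. Assumption 4.1 then holds.

Given an SIS instance $A\in\{0,\dots,q-1\}^{K\times d}$ with $B'=d+1$, we generate these labels as $Y=(A+V)/q$, where $V$ is uniform on $[0,1)^{K\times d}$.

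**The dynamics.** Suppose an efficient algorithm achieves undetectability and precision. Let $P(t)=\sqrt d\,W(t)$ be the matrix of preactivations. By undetectability, with probability $1-o(1)$ all entries of $P(0)$ have magnitude at most $1/3$. On this event, induction on $t$ gives
$$P(t)=P(0)-\big(1-(1-\eta)^t\big)W_2^\top\big(W_2P(0)-Y\big).$$
Indeed, the entries of this matrix have magnitude at most $2/3+\sqrt{2K/m}<1$, so the activation remains in its linear range.

**The reduction.** Multiplying by $W_2$ gives $W_2P(T)-Y=(1-\eta)^T(W_2P(0)-Y)$. If $a'$ is large enough, then with probability $1-o(1)$,
$$\|Yz\|\le\sqrt d\,\|W(T)z\|+2d^{3/2-a'}\le1/q.$$
The integer vector $Az=qYz-Vz$ then satisfies $\|Az\|_\infty\le d+1$. Thus $(z,-Az)$ solves the SIS instance, contradicting Assumption 3.3. This proves part 2. ∎
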